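# The Exact Price of Entropy-Free Confidence Bounds from Diametrical Risk Minimization with Nonnegative Convex Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Diametrical risk minimization (DRM) yields non-Lipschitzian upper confidence bounds on the optimal value of a stochastic optimization (SO) problem, but the known bounds contain the metric entropy of the feasible region. This paper determines how far that term can be reduced in bounds of the form "$A$ times the DRM value, plus a remainder." We consider nonnegative costs with bounded $p$th central moments, Euclidean perturbations of radius $\gamma$, and $B$ separately perturbed mini-batches, where $B=1$ is ordinary DRM. There are three findings. (i) For convex costs on a ball of radius $R$, a fixed $A>1$, and a sample size $N$ at least a constant multiple of the dimension $d$, the optimal remainder has order $(d/N)^{1-1/p}$ if $AB<R^2/\gamma^2$ and $(1/N)^{1-1/p}$ if $AB>R^2/\gamma^2$. No gradient moments are assumed. (ii) For convex costs on any compact convex region, the entropy is replaced by the largest dimension of a projection containing a ball of radius $\gamma\sqrt{AB}$, up to universal factors in that radius. (iii) Without convexity of the costs, no choice of $A$ or $B$ removes the entropy.

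## 1. Introduction

We study the SO problem

$$F^*:=\inf_{x\in\mathcal X}F(x),\qquad F(x):=\mathbb E[f(x,\xi)],\tag{1}$$

where $\mathcal X\subset\mathbb R^d$ is nonempty, compact and convex, and $f:\mathbb R^d\times\Xi\to\mathbb R$ is measurable. After a translation, $\mathcal X$ lies in the Euclidean ball of radius $R$ about the origin. Given an i.i.d. sample $\xi_1,\dots,\xi_N$, we seek non-asymptotic confidence bounds (NCBs) for $F^*$ at a significance level $\alpha$.

Sample average approximation (SAA) gives a dimension-free lower bound, because its optimal value is at most the sample mean at any fixed point. For the upper bound, Tong, Liu & Royset (2025) use the DRM of Norton & Royset (2023). We consider it together with its mini-batch version. Split $\{1,\dots,N\}$ into batches $I_1,\dots,I_B$ of size $m=N/B$, and let

$$F^*_{\gamma,B}:=\inf_{x\in\mathcal X}\frac1N\sum_{b=1}^B\ \sup_{\|v\|\le\gamma}\ \sum_{j\in I_b}f(x+v,\xi_j).\tag{2}$$

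Ordinary DRM is the case $B=1$. Larger $B$ corresponds to the $m$-sharpness objective of Foret et al. (2021). Like the heavy-tailed DRM bound of Tong et al. (their Theorem 4.13), the NCBs in this paper have the form

$$\operatorname{Prob}\big[F^*\le A\cdot F^*_{\gamma,B}+u\big]\ge1-\alpha,\tag{3}$$

with a multiplier $A\ge1$ and a deterministic remainder $u$.

Each upper bound of Tong et al. replaces the Lipschitz constant by another quantity:

- Their SAA bound for convex costs needs a moment of the gradient noise, which may be large or infinite even when the cost values are well behaved.
- Their DRM bounds need only the cost values, but contain an entropy term. On a Euclidean ball this term is of order $dR^2/\gamma^2$.

**Main Research Question:** *For which multipliers can a DRM-based NCB avoid both gradient moments and metric entropy, and what is then the smallest remainder?*

We answer this for nonnegative costs whose $p$th central moments are at most $\sigma^p$ on $\mathcal X$, where $p>1$. Throughout, $0<\gamma\le R$ and $\kappa:=R^2/\gamma^2$. In the summary below, $A>1$, $B$, $\kappa$, $p$ and $\alpha\le1/4$ are fixed. The sample size is at least a sufficiently large constant times the complexity in the relevant upper bound.

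*Main result 1:* For convex costs on the ball of radius $R$, the smallest valid remainder satisfies

$$u\asymp\begin{cases}\sigma\,(d/N)^{1-1/p}&\text{if }AB<\kappa,\\[2pt] \sigma\,(1/N)^{1-1/p}&\text{if }AB>\kappa.\end{cases}\tag{4}$$

Thus the critical multiplier for ordinary DRM is exactly $R^2/\gamma^2$. Multipliers arbitrarily close to one give dimension-free bounds if and only if there are at least $R^2/\gamma^2$ batches. The lower bound comes from an over-parameterized linear classifier, and the upper bound shows that no convex cost in the class has a larger threshold.

*Main result 2:* Let $k(\rho)$ be the largest dimension of an orthogonal projection of $\mathcal X$ that contains a ball of radius $\rho$. For convex costs, the smallest remainder is of order $\sigma(n/N)^{1-1/p}$ for some $n$ with

$$1+k\big(2\gamma\sqrt{AB}\big)\ \le\ n\ \le\ 1+k\big(\gamma\sqrt{AB}/6\big).$$

In particular, on a $q$-norm ball with $1\le q<2$, ordinary DRM gives a dimension-free bound for every $A>1$.

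*Main result 3:* For costs that need not be convex, the same order holds with $n$ between the packing entropy at scale $2\gamma$ and one plus the covering entropy at scale $\gamma$, whatever $A$ and $B$ are. The exponent $1-1/p$ improves the exponent $1/2-1/p$ of Tong et al., and their assumption of a zero DRM value is not needed.

### 1.1. Organizations

Section 2 reviews earlier work, and Section 3 lists the assumptions and cited tools. Section 4 states the results, and Section 5 concludes. The main proofs are in Sections A–E.

### 1.2. Notations

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Frobenius and operator norms, and $y_+:=\max\{y,0\}$. The Gaussian width of a set $S$ is $w(S):=\mathbb E\sup_{y\in S}\langle g,y\rangle$, with $g$ standard Gaussian. The letters $c,C,C'$ denote positive universal constants. We abbreviate

$$r(n):=\sigma\,(n/N)^{1-1/p}.$$

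## 2. Related Work

NCBs for convex SO were constructed by Lan, Nemirovski & Shapiro (2012) and Guigues, Juditsky & Nemirovski (2017). Both control the stochastic gradients, as does Theorem 4.1 of Tong et al. (2025). Oliveira & Thompson (2023) allow heavy tails under moment conditions on a continuity modulus. Wu & Yang (2026) bound the minimal risk using a metric dimension of the loss class, and Eshima, Esposito & Paudice (2026) treat nonnegative heavy-tailed losses through Rademacher complexity. That nonnegativity produces light lower tails is classical (Maurer, 2003).

For DRM, Norton & Royset (2023) proved non-Lipschitzian bounds by covering, and suggested that the dependence on dimension might come from their proof. Tong et al. turned the covering argument into NCBs. The PAC-Bayesian bound of Foret et al. (2021) also depends on the dimension. Foret et al. observed empirically that sharpness over small batches predicts generalization better than full-batch sharpness. Relation (4) gives an exact counterpart of that observation for optimal values.

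The closest work on convex costs is by Schliserman, Vansover-Hager & Koren (2025). They show that, in high dimension, a DRM solution of value zero can have constant expected cost. Our dimension-free bounds therefore cannot be obtained by showing that the DRM solution generalizes. They also prove dimension-free guarantees for particular algorithms, under smoothness and flatness assumptions that we do not make.

Several ingredients of our proofs are borrowed. Linearization at a population stationary point is used by Guigues et al., Tong et al., and Carmon, Livni & Yehudayoff (2024). When the DRM value is zero, a complexity of $R^2/\gamma^2$ is familiar from the perceptron (Novikoff, 1962). We also use online gradient descent (Zinkevich, 2003) and Gordon's (1985) proof of the Dvoretzky–Milman theorem. To our knowledge, the threshold in (4) and the characterization by projections are new. Main result 3 uses standard arguments and serves as the nonconvex comparison.

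## 3. Assumptions and Preliminaries

**Assumption 3.1.** The cost $f$ is nonnegative on $\mathbb R^d\times\Xi$. For given $p>1$ and $\sigma>0$, every $x\in\mathcal X$ satisfies $F(x)<\infty$ and $\|f(x,\xi)-F(x)\|_{L^p}\le\sigma$.

**Assumption 3.2.** For every $\xi$, the function $f(\cdot,\xi)$ is convex on $\mathbb R^d$.

No integrability is required of subgradients, or of cost values outside $\mathcal X$.

Fix $\mathcal X,\gamma,B,N,p,\sigma,\alpha$. Let $u_{\rm all}(A)$ be the infimum of all $u\ge0$ for which (3) holds for every problem satisfying Assumption 3.1, using inner probability if necessary. Define $u_{\rm cvx}(A)$ likewise under both assumptions. Both are nonincreasing in $A$, and $u_{\rm cvx}\le u_{\rm all}$.

**Definition 3.3.** The *shadow dimension* $k(\rho)$ is the largest $k\ge0$ such that the orthogonal projection of $\mathcal X$ onto some $k$-dimensional subspace contains a closed $k$-dimensional ball of radius $\rho$.

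We use four published facts. In the first two, $Y_1,\dots,Y_N$ are independent random vectors and $Z=\sup_\psi\sum_j\psi_j(Y_j)$ over a countable class. By continuity, each supremum to which we apply them can be taken over a countable class.

**(F1)** (Klein & Rio, 2005, Theorems 1.1–1.2.) Suppose $|\psi_j|\le1$, $\mathbb E\psi_j(Y_j)=0$ and $\sum_j\operatorname{Var}\psi_j(Y_j)\le V$ for all $\psi$. With $v=V+2\mathbb EZ$, each of
$$Z\le\mathbb EZ+\sqrt{2vt}+3t,\qquad Z\ge\mathbb EZ-\sqrt{2vt}-2t$$
holds with probability at least $1-e^{-t}$.

**(F2)** (Boucheron, Lugosi & Massart, 2013, Theorem 6.12.) If instead $0\le\psi_j\le1$, then $Z$ is self-bounding, and $Z\ge\mathbb EZ-\sqrt{2t\,\mathbb EZ}\ge\mathbb EZ/2-t$ with probability at least $1-e^{-t}$.

**(F3)** (Gordon, 1985.) Let $\Gamma$ be a $k\times N$ standard Gaussian matrix, and let $S\subset\mathbb R^N$ be compact with $\|y\|\le a$ on $S$. Then
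$$w(S)-a\sqrt k\le\mathbb E\min_{\|e\|=1}\max_{y\in S}\langle e,\Gamma y\rangle\le\mathbb E\max_{y\in S}\|\Gamma y\|\le w(S)+a\sqrt k.$$

**(F4)** For $n\le k$, all $n$ singular values of an $n\times k$ standard Gaussian matrix are within $\sqrt n+t$ of $\sqrt k$ with probability at least $1-2e^{-t^2/2}$ (Davidson & Szarek, 2001). If a binomial distribution has an integer mean, that mean is a median (Jogdeo & Samuels, 1968).

## 4. Limits of DRM-Based Confidence Bounds

### 4.1. The Exact Threshold for Convex SO

**Theorem 4.1** (Convex SO, lower bound). *Let $\alpha\le1/4$, $A\ge1$, $\rho\in(0,R]$ and $\varepsilon\in(0,1]$. Then $u_{\rm cvx}(A)\ge r(1)/4$, and the following hold.*

*(i) If $\rho^2\ge(1+\varepsilon)AB\gamma^2$, then*
$$u_{\rm cvx}(A)\ge\frac{c\,\varepsilon^3\rho^2}{pR^2}\;r\big(\min\{k(\rho)+1,\,N\}\big).$$

*(ii) For all $A$ and $B$,*
$$u_{\rm cvx}(A)\ge\frac{c\,\rho^2}{pR^2}\;r\big(\min\{k(\rho),\,\rho^2/\gamma^2,\,N\}\big).$$

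*Proof.* See Section A. ∎

On the ball of radius $R$ we have $k(R)=d$, so every multiplier below $\kappa/B$ forces a dependence on $d$. The next theorem shows that this threshold is exact.

**Theorem 4.2** (Convex SO, entropy-free upper bound). *Suppose Assumptions 3.1 and 3.2 hold. Let $\alpha\in(0,1)$, $\varepsilon\in(0,1]$ and*
$$n=C\Big(\frac{\kappa}{\varepsilon^2}+\frac{\ln^2(5/\alpha)}{\varepsilon^4}\Big).$$
*If $N\ge100n/\varepsilon$, then with probability at least $1-\alpha$,*
$$F^*\le(1+\varepsilon)\max\Big\{1,\frac{\kappa}{B}\Big\}\,F^*_{\gamma,B}+7\,r(n).\tag{5}$$

*Proof.* See Section B. ∎

*Remark 4.3.* For fixed $\varepsilon$, $p$ and $\alpha\le1/4$, the remainder in (5) is of order $r(\kappa)$. On a ball with $d\ge\kappa$, Theorem 4.1(ii) shows that no multiplier, however large, permits a smaller order.

*Remark 4.4.* The threshold has a simple explanation. A sum of $N$ centered, nearly orthogonal unit gradients has norm about $\sqrt N$, so minimizing over $\mathcal X$ lowers the total cost by about $R\sqrt N$. Perturbing $K$ groups separately recovers about $K\gamma\sqrt{N/K}$, and the two balance at $K=\kappa$. With only $B<K$ perturbations, a fraction $B/K$ of the sample can be served, and the rest is discarded by nonnegativity. The proof must also handle gradients that have no moments or are far from orthogonal.

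### 4.2. Convex SO on General Feasible Regions

**Theorem 4.5** (Convex SO, upper bound by shadow dimension). *Suppose Assumptions 3.1 and 3.2 hold. Let $\alpha\in(0,1)$, $\varepsilon\in(0,1]$, $\rho\in[\gamma/4,R]$ and*
$$n=C\kappa^3\varepsilon^{-4}\big(k(\rho)+\ln^2(5/\alpha)\big).$$
*If $N\ge100n/\varepsilon$, then with probability at least $1-\alpha$,*
$$F^*\le(1+\varepsilon)\max\Big\{1,\frac{16\rho^2}{B\gamma^2}\Big\}\,F^*_{\gamma,B}+7\,r(n).$$

*Proof.* See Section C. ∎

*Remark 4.6.* For the $q$-norm ball of radius $R$ with $1\le q<2$, Lemma E.3 gives $k(\rho)\le(R/\rho)^{2q/(2-q)}$. Taking $\rho=\gamma/4$ and $B=1$ gives a dimension-free NCB for ordinary DRM with multiplier $1+\varepsilon$. For convex costs and any multiplier above one, this removes the $\ln d$ in Remark 4.9 of Tong et al.

### 4.3. Nonconvex SO

Let $\mathcal N$ be the smallest size of a $\gamma$-net of $\mathcal X$ contained in $\mathcal X$. Let $\mathcal M$ be the largest size of a subset of $\mathcal X$ whose pairwise distances exceed $2\gamma$.

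**Theorem 4.7** (Nonconvex SO, both bounds).

*(i) If $\alpha\le1/4$, then $u_{\rm all}(A)\ge\frac14\,r\big(\min\{\lfloor\log_2\mathcal M\rfloor,N\}\big)$ for all $A$ and $B$.*

*(ii) Let $\alpha\in(0,1)$, $\varepsilon\in(0,1]$ and $n=100\,\varepsilon^{-1}\ln(\mathcal N/\alpha)$. If $N\ge100n/\varepsilon$, then $u_{\rm all}(1+\varepsilon)\le7\,r(n)$.*

*Proof.* See Section D. ∎

*Remark 4.8.* The 1-norm ball of radius $R>\sqrt2\,\gamma$ has $\mathcal M\ge2d$, as its vertices show. The $\ln d$ removed in Remark 4.6 is therefore necessary without convexity.

### 4.4. Discussions on the Optimal Remainder

**Corollary 4.9.** *Fix $A>1$, $B$, $\kappa$, $p$ and $\alpha\le1/4$. The following hold with implied constants depending only on these quantities.*

*(i) If $\mathcal X$ is the ball of radius $R$ and $AB<\kappa$, then $u_{\rm cvx}(A)\asymp r(d)$ for $N\gtrsim d$.*

*(ii) If $AB>\kappa$, then $u_{\rm cvx}(A)\asymp r(1)$ for $N\gtrsim1$, in every dimension.*

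*(iii) Let $\rho_*=\gamma\sqrt{AB}$. For every $\mathcal X$ and $N\gtrsim1+k(\rho_*/6)$,*
$$r\big(1+k(2\rho_*)\big)\lesssim u_{\rm cvx}(A)\lesssim r\big(1+k(\rho_*/6)\big).$$

*Proof.* For (i), use Theorem 4.1(i) with $\rho=R$, and Theorem 4.7(ii) with $\mathcal N\le(3R/\gamma)^d$. For (ii), use $u_{\rm cvx}(A)\ge r(1)/4$ and Theorem 4.2, noting that $A>\max\{1,\kappa/B\}$.

The lower bound in (iii) is Theorem 4.1(i) with $\rho=2\rho_*$ if $2\rho_*\le R$. Otherwise $k(2\rho_*)=0$, and $u_{\rm cvx}(A)\ge r(1)/4$ suffices. The upper bound follows from (ii) if $\rho_*>R$. Otherwise, apply Theorem 4.5 with $\rho=\max\{\rho_*/6,\gamma/4\}$ and $\varepsilon=\min\{1,A-1\}$. ∎

The lower bounds concern NCBs of the form (3). A held-out sample also gives a dimension-free upper bound on $F^*$, through the expected cost of a candidate solution. That cost need not be comparable to the DRM value, by the example of Schliserman et al. (2025).

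## 5. Conclusions

For nonnegative convex costs with bounded $p$th central moments on a Euclidean ball, and multipliers $A>1$, the dimension leaves DRM-based NCBs as $AB$ crosses $R^2/\gamma^2$. On other convex regions the shadow dimension takes the place of the entropy, while for nonconvex costs the entropy is unavoidable.

We have not determined the remainder at $AB=R^2/\gamma^2$, or its sharp dependence on $\alpha$. The universal constants are large, and the bounds use the exact inner suprema in (2), whose computation we do not address.

## A. Proof of Theorem 4.1

We verify Assumption 3.1 through $\|f-F\|_{L^p}\le2\|f\|_{L^p}$.

**Step 1: a cost constant in $x$.** Let $f=\lambda\zeta$, where $\zeta$ is Bernoulli with mean $\eta=1/(2N)$ and $\lambda=\sigma/(2\eta^{1/p})$. With probability at least $1/2$, all sampled costs vanish. Hence $u_{\rm cvx}(A)\ge\lambda\eta\ge r(1)/4$.

**Step 2: the construction.** Let $k=k(\rho)$, and let $n$ be an integer with
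$$1\le n\le\min\{N,\ \varepsilon^2k/48^2\}.$$
Choose a rank-$k$ orthogonal projection $P$ such that $P\mathcal X$ contains the ball of radius $\rho$ about some $z_0$. Identify its range with $\mathbb R^k$ and put $z(x)=Px-z_0$. For $\omega\in\{1,2\}$, set
$$\eta=\frac nN,\qquad\beta_\pm=\Big(1\pm\frac\varepsilon{12}\Big)\sqrt k,\qquad\tau=\frac{\omega\sqrt n}{\rho\beta_-},\qquad\lambda=\frac{\sigma\rho^2}{12pR^2\eta^{1/p}}.$$
Let $\xi=(\zeta,a)$, where $\zeta$ is Bernoulli with mean $\eta$ and $a$ is an independent standard Gaussian vector in $\mathbb R^k$. Consider the squared hinge cost
$$f(x,\xi)=\lambda\zeta\,\big(1-\tau\langle a,z(x)\rangle\big)_+^2.$$

This cost is nonnegative and convex. On $\mathcal X$ we have $\|z(x)\|\le2R$, so $\tau\|z(x)\|\le R/\rho$ and
$$\|f(x,\xi)\|_{L^p}\le\lambda\eta^{1/p}\big(1+\sqrt{2p}\,R/\rho\big)^2\le\sigma/2.$$
Both assumptions therefore hold. Jensen's inequality gives
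$$F^*\ge\lambda\eta=\frac{\rho^2}{12pR^2}\,r(n).\tag{6}$$

**Step 3: interpolation.** Let $M$ have as rows the $a_j$ with $\zeta_j=1$. Note that $\sqrt n+3\le4\sqrt n\le\varepsilon\sqrt k/12$. By (F4), with probability at least $\frac12(1-2e^{-9/2})>\frac14$, the matrix $M$ has at most $n$ rows and all its singular values lie in $[\beta_-,\beta_+]$.

On this event, $\tau Mz=\omega\mathbf 1$ has a solution with $\|z\|\le\omega\sqrt n/(\tau\beta_-)=\rho$. Thus $z=z(\hat x)$ for some $\hat x\in\mathcal X$, and
$$f(\hat x+v,\xi_j)=\lambda\zeta_j\big(1-\omega-\tau\langle a_j,Pv\rangle\big)_+^2.\tag{7}$$

For (i), take $\omega=1$ and $n=\min\{N,\lfloor\varepsilon^2k/48^2\rfloor\}$. By (7), the supremum for each batch is at most $\lambda\tau^2\beta_+^2\gamma^2$. Since $(\beta_+/\beta_-)^2\le1+\varepsilon/2$,
$$AF^*_{\gamma,B}\le\lambda\eta\,\frac{AB\gamma^2}{\rho^2}\,\frac{\beta_+^2}{\beta_-^2}\le\lambda\eta\,\frac{1+\varepsilon/2}{1+\varepsilon}\le\Big(1-\frac\varepsilon4\Big)\lambda\eta.$$
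Hence $u_{\rm cvx}(A)\ge\varepsilon\lambda\eta/4$. The claim follows from (6), because $n\ge c\varepsilon^2\min\{k+1,N\}$.

For (ii), take $\omega=2$, $\varepsilon=1$ and $n=\min\{N,\lfloor k/48^2\rfloor,\lfloor\rho^2/(6\gamma^2)\rfloor\}$. Then $\tau\beta_+\gamma\le26/(11\sqrt6)<1$, so (7) gives $F^*_{\gamma,B}=0$. The claim again follows from (6).

In either part, if the specified $n$ is zero, Step 1 already implies the claim. ∎

## B. Proof of Theorem 4.2

Steps 1–4 are shared with Theorem 4.5, so we write them for a parameter $\bar R\ge\gamma$. For the present theorem, $\bar R=R$. Put
$$\bar\kappa=\bar R^2/\gamma^2,\quad\theta=\varepsilon/100,\quad t=\ln(5/\alpha),\quad\eta=n/N,\quad\delta=r(n).$$
For large enough $C$, the hypotheses give
$$n\ge400\bar\kappa/\theta^2,\qquad t\le\theta^2\sqrt n,\qquad\eta\le\theta.\tag{8}$$

**Step 1: an affine minorant with bounded slope.** Consider the Moreau envelope
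$$f_\nu(x,\xi)=\inf_y\big\{f(y,\xi)+\|y-x\|^2/(2\nu)\big\}.$$
It is nonnegative, convex and continuously differentiable in $x$, and measurable in $\xi$. As $\nu\downarrow0$ it increases to $f(\cdot,\xi)$, uniformly on $\mathcal X$ by Dini's theorem. Fix $\nu$ such that $\operatorname{Prob}[\sup_{\mathcal X}(f-f_\nu)>\delta]\le\eta$, and define
$$G_{x,L}(\xi)=\frac{\nabla f_\nu(x,\xi)}{\max\{L,\|\nabla f_\nu(x,\xi)\|\}}.$$

Let $L_0=\delta/(2R)$. By dominated convergence, some $L_1>L_0$ satisfies $\mathbb E\sup_{x\in\mathcal X}\|G_{x,L_1}\|^2<\eta$. Compose the continuous map
$$(x,L)\mapsto\big(x-\mathbb EG_{x,L},\ L+\mathbb E\|G_{x,L}\|^2-\eta\big)$$
with the projection onto $\mathcal X\times[L_0,L_1]$. Brouwer's theorem gives a fixed point $(x_0,L)$, which does not depend on the sample.

Write $G=G_{x_0,L}$ and $\mu=\mathbb EG$. The inequality $\mathbb E\|G\|^2>\eta$ would force $L=L_1$, contradicting the choice of $L_1$. Thus
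$$\|G\|\le1,\qquad\langle\mu,x-x_0\rangle\ge0\ \text{ for all }x\in\mathcal X,\qquad\mathbb E\|G\|^2\le\eta,\tag{9}$$
and the last relation is an equality unless $L=L_0$.

Let $\chi=L/\max\{L,\|\nabla f_\nu(x_0,\xi)\|\}$ and $\ell=\chi f_\nu(x_0,\xi)\ge0$. Since $f\ge\chi f_\nu$, convexity yields
$$f(y,\xi)\ge\big(\ell+L\langle G,y-x_0\rangle\big)_+\qquad\text{for all }y\in\mathbb R^d.\tag{10}$$
If $\chi<1$ then $\|G\|=1$, which has probability at most $\eta$. Hence $\operatorname{Prob}[\ell<f(x_0,\xi)-\delta]\le2\eta$.

Write $\ell_j,G_j$ for the sampled values. By Lemma E.1, with probability at least $1-e^{-t}$,
$$\bar\ell:=\frac1N\sum_j\ell_j\ge(1-4\theta)F^*-5\delta.\tag{11}$$
If $L=L_0$, then (10) with zero perturbations gives $F^*_{\gamma,B}\ge\bar\ell-\delta$, and the theorem follows from (11). From now on we may assume $\mathbb E\|G\|^2=\eta$.

**Step 2: two choices of perturbation.** Let
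$$s_0=\Big\lfloor\frac N{(1+34\theta)\bar\kappa}\Big\rfloor,\qquad K=\frac N{s_0},\qquad s=\min\{m,s_0\}.$$
Since $N\ge\bar\kappa/\theta$,
$$(1+34\theta)\bar\kappa\le K\le(1+36\theta)\bar\kappa,\qquad m/s=\max\{1,K/B\}.\tag{12}$$

Let $Q$ be the orthogonal projection onto $\mu^\perp$, so that $\mathbb E[QG]=0$. Put $a_j(x)=\langle G_j,x-x_0\rangle$ and $\phi_j=(1-2\theta)a_j+\theta|a_j|$. Define
$$\Phi=\inf_{x\in\mathcal X}\sum_j\phi_j(x),\qquad H=\max_{\|e\|\le1}\sum_j|\langle G_j,e\rangle|,\qquad Z=\frac ms\sum_b\operatorname*{avg}_{J\subset I_b,\ |J|=s}\Big\|\sum_{j\in J}QG_j\Big\|.$$
Let $S(x)$ be the sum of the $B$ suprema in (2).

For the first choice, fix $J\subset I_b$ with $|J|=s$. Discard the costs outside $J$, and take $v$ of length $\gamma$ along $\sum_{j\in J}G_j$. Apply (10), average over $J$, and sum over $b$. This gives
$$\frac ms\,S(x)\ge N\bar\ell+L\sum_ja_j(x)+L\gamma Z.\tag{13}$$

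For the second choice, average over $v=\pm\gamma e$, where $e$ attains $H$. Use (10), $\ell_j\ge0$, and
$$\tfrac12\big[(a+b)_++(a-b)_+\big]=\tfrac12\big(a+\max\{|a|,|b|\}\big)\ge\tfrac14\big(2a+|a|+|b|\big).$$
This gives
$$\frac ms\,S(x)\ge S(x)\ge\frac L4\Big(\sum_j\big(2a_j(x)+|a_j(x)|\big)+\gamma H\Big).\tag{14}$$

Combine (13) and (14) with weights $1-4\theta$ and $4\theta$, and minimize over $x$:
$$\frac ms\,F^*_{\gamma,B}\ge(1-4\theta)\bar\ell+\frac LN\Big[\Phi+\gamma\big((1-4\theta)Z+\theta H\big)\Big].\tag{15}$$
We have no bound on $L$, so we will show that the bracket is nonnegative.

**Step 3: what the perturbations recover.** Let $\Lambda=N\max_{\|e\|\le1}\mathbb E\langle G,e\rangle^2$ and $\bar H=\mathbb EH$. Since $\|G\|\le1$, we have $\Lambda\le\bar H$.

Let $U=\sum_{j\le s_0}QG_j$ and $y=\mathbb E\|U\|^2$. As $Q$ removes at most one direction, $y\ge(n-\Lambda)/K$. If $\Sigma$ is the covariance of $QG$, then
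$$\operatorname{Var}\|U\|^2\le s_0\mathbb E\|QG\|^4+2s_0^2\operatorname{tr}(\Sigma^2)\le y\,y',\qquad y':=1+2\Lambda/K.$$
Put $h=n/K$. Then $y+y'\ge h$, and $h\ge256/\theta^2$ by (8) and (12). Hölder's inequality gives $(\mathbb E\|U\|)^2\,\mathbb E\|U\|^4\ge y^3$, so
$$\mathbb E\|U\|\ge\frac y{\sqrt{y+y'}}=\sqrt{y+y'}-\frac{y'}{\sqrt{y+y'}}\ge\sqrt h-\frac{y'}{\sqrt h}.$$
By Jensen's inequality, the expected norm of an i.i.d. average is nonincreasing in the number of terms. Since $s\le s_0$,
$$\mathbb EZ\ge K\,\mathbb E\|U\|\ge(1-\theta/2)\sqrt{Kn}-\theta\Lambda/8.$$

We can write $Z=\sup\sum_j\langle QG_j,\operatorname{avg}_{J\ni j}v_J\rangle$, with the supremum over families of vectors satisfying $\|v_J\|\le1$. So (F1) applies with $V=\Lambda$. Using $\sqrt{2vt}\le\theta v/8+4t/\theta$, we obtain, with probability at least $1-e^{-t}$,
$$Z\ge(1-\theta)\sqrt{Kn}-\theta\Lambda/4-4t/\theta-2t.$$
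By (F2), $H\ge\bar H/2-t$ with probability at least $1-e^{-t}$. On both events, (8) gives
$$(1-4\theta)Z+\theta H\ge(1-5\theta)\sqrt{Kn}+\frac{\theta\bar H}4-\frac{5t}\theta\ge(1-10\theta)\sqrt{Kn}+\frac{\theta\bar H}4.$$
For $\theta\le1/100$ we have $(1-10\theta)\sqrt{1+34\theta}\ge1+4\theta$. Therefore, by (12),
$$\gamma\big((1-4\theta)Z+\theta H\big)\ge(1+4\theta)\bar R\sqrt n+\theta\gamma\bar H/4.\tag{16}$$

**Step 4: reduction.** Suppose that, with probability at least $1-2e^{-t}$,
$$\Phi\ge-(1+4\theta)\bar R\sqrt n-\theta\gamma\bar H/4.\tag{17}$$
Then (11), (16) and (17) hold together with probability at least $1-5e^{-t}=1-\alpha$. On that event, (12) and (15) give
$$(1+36\theta)\max\{1,\bar\kappa/B\}\,F^*_{\gamma,B}\ge(1-4\theta)^2F^*-5\delta.$$
This implies $F^*\le(1+\varepsilon)\max\{1,\bar\kappa/B\}F^*_{\gamma,B}+7\delta$. It remains to prove (17).

**Step 5: proof of (17) for $\bar R=R$.** Each $\phi_j$ is convex, with subgradients of norm at most $\|G_j\|$. Run projected subgradient descent on $\phi_1,\dots,\phi_N$ over $\mathcal X$, with step $R/\sqrt n$. Start at the projection $x_1$ of the origin, so that $\|x_1-x\|\le R$ on $\mathcal X$. Telescoping $\|x_j-x\|^2$ gives
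$$\Phi\ge\sum_j\phi_j(x_j)-\frac{R\sqrt n}2-\frac R{2\sqrt n}\sum_j\|G_j\|^2.$$

Let $\beta=\theta/(2R)$. We have $|\phi_j|\le|a_j|\le2R$ on $\mathcal X$, and $e^{-z}\le1-z+z^2$ for $|z|\le1$. Hence
$$e^{-\beta\phi_j(x_j)}\le1-\beta(1-2\theta)\,a_j(x_j).$$
The point $x_j$ depends only on earlier observations. By (9), the right side has conditional expectation at most one. Markov's inequality then gives $\sum_j\phi_j(x_j)\ge-2Rt/\theta$ with probability at least $1-e^{-t}$.

Similarly, $e^{\theta z}\le1+\theta(1+\theta)z$ on $[0,1]$ gives $\sum_j\|G_j\|^2\le(1+\theta)n+t/\theta$ with probability at least $1-e^{-t}$. On both events,
$$\Phi\ge-(1+\theta/2)R\sqrt n-3Rt/\theta\ge-(1+4\theta)R\sqrt n.\qquad∎$$

## C. Proof of Theorem 4.5

Take $\bar R=4\rho$ in Section B. Since $1\le\bar\kappa\le16\kappa$, condition (8) holds, and it suffices to prove (17).

By (9), $\Phi\ge-D$, where
$$D=\sup_{x\in\mathcal X}\sum_j\langle G_j-\mu,x_0-x\rangle\ge0.$$
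Apply (F1) to $D/(4R)$ with $V=\Lambda/4$. With probability at least $1-e^{-t}$,
$$D\le\mathbb ED+3R\sqrt{t\Lambda}+4\sqrt{Rt\,\mathbb ED}+12Rt\le1.1\,\mathbb ED+3R\sqrt{t\bar H}+52Rt.\tag{18}$$
Let $M$ be the matrix with rows $G_j$. Symmetrization, followed by comparison of Rademacher and Gaussian averages, gives $\mathbb ED\le\sqrt{2\pi}\,\mathbb E\,w(M\mathcal X)$.

Put $k'=\lceil100(k(\rho)+1)R^2/\rho^2\rceil$. Let $P$ project onto the leading $\min\{k',d\}$ right singular vectors of $M$. Then $\|M(I-P)\|_{\rm op}\le\|M\|_F/\sqrt{k'}$. Applying Lemma E.2 to $M(I-P)$,
$$w(M\mathcal X)\le w(MP\mathcal X)+w(M(I-P)\mathcal X)\le R\|MP\|_F+1.2\,\rho\|M\|_F.$$
The leading directions are controlled by $H$. For an independent standard Gaussian vector $g$,
$$\|MP\|_F^2\le\sum_j\|PG_j\|=\sqrt{\pi/2}\;\mathbb E_g\sum_j|\langle G_j,Pg\rangle|\le2\sqrt{k'}\,H.$$

Insert these estimates and $\mathbb E\|M\|_F\le\sqrt n$ into (18):
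$$D\le3.4\rho\sqrt n+C'R\sqrt{(\sqrt{k'}+t)\bar H}+52Rt\le3.4\rho\sqrt n+\frac{\theta\gamma\bar H}4+\frac{(C'^2+52)R^2(\sqrt{k'}+t)}{\theta\gamma}.$$
Since $\rho\ge\gamma/4$, we have $k'\le1601\kappa(k(\rho)+1)$. For the stated $n$ with $C$ large, the last term is therefore at most $0.6\rho\sqrt n$. This proves (17). ∎

## D. Proof of Theorem 4.7

For (i), let $n=\min\{\lfloor\log_2\mathcal M\rfloor,N\}$, which we may assume is positive. Put $\eta=n/N$ and $\lambda=\sigma/(2\eta^{1/p})$. Take $x_1,\dots,x_{\mathcal M}\in\mathcal X$ with pairwise distances above $2\gamma$. Let $\zeta$ be Bernoulli with mean $\eta$, let $b_1,\dots,b_{\mathcal M}$ be independent fair bits, and set
$$f(x,\xi)=\lambda\zeta\Big(1-\sum_ib_i\,\mathbf 1\{\|x-x_i\|\le\gamma\}\Big).$$
The balls are disjoint, so $0\le f\le\lambda\zeta$. Thus Assumption 3.1 holds, and $F^*=\lambda\eta/2=r(n)/4$.

By (F4), with probability at least $1/2$, at most $n$ observations have $\zeta_j=1$. Given this, some index $i$ has $b_i=1$ in all of them with probability at least $1-(1-2^{-n})^{\mathcal M}\ge1-1/e$. Hence $F^*_{\gamma,B}=0$ with probability above $1/4$, which proves (i).

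For (ii), every $\gamma$-ball centered in $\mathcal X$ contains a point of the net. So $F^*_{\gamma,B}$ is at least the smallest sample mean over the net. At each net point $x$, apply Lemma E.1 with $\ell=V=f(x,\xi)$, $\theta=\varepsilon/100$, $\eta=n/N$ and $t=\ln(\mathcal N/\alpha)$. A union bound gives $F^*_{\gamma,B}\ge(1-4\theta)F^*-5r(n)$ with probability at least $1-\alpha$. Rearranging proves (ii). ∎

## E. Auxiliary Lemmas

**Lemma E.1.** *Let $0<\eta\le\theta\le1/4$, $0<t\le\theta\eta N$ and $\delta=\sigma\eta^{1-1/p}$. Suppose $V,\ell\ge0$, $\|V-\mathbb EV\|_{L^p}\le\sigma$ and $\operatorname{Prob}[\ell<V-\delta]\le2\eta$. Then, with probability at least $1-e^{-t}$, the mean of $N$ independent copies of $\ell$ is at least $(1-4\theta)\mathbb EV-5\delta$.*

*Proof.* Let $T=\mathbb EV+\sigma\eta^{-1/p}$ and $Y=\min\{\ell,T\}$. The moment bound gives $\mathbb E(V-T)_+\le\delta$. Also,
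$$Y\ge\min\{V,T\}-\delta-T\,\mathbf 1\{\ell<V-\delta\},$$
so $\mathbb EY\ge\mathbb EV-2\delta-2\eta T$.

Apply Chernoff's bound to $Y/T$, using $e^{-\theta z}\le1-\theta(1-\theta)z$ on $[0,1]$. With probability at least $1-e^{-t}$, the sample mean of $Y$ is at least
$$(1-\theta)\mathbb EY-\frac{Tt}{\theta N}\ge(1-\theta)\mathbb EV-2\delta-3\eta T=(1-\theta-3\eta)\mathbb EV-5\delta.\qquad∎$$

**Lemma E.2.** *For $\rho\in(0,R]$ and every $M\in\mathbb R^{N\times d}$,*
$$w(M\mathcal X)\le\rho\|M\|_F+2R\sqrt{k(\rho)+1}\,\|M\|_{\rm op}.$$

*Proof.* Let $k=k(\rho)+1$, let $\Gamma$ be a $k\times N$ standard Gaussian matrix, and put
$$T=\Gamma M,\qquad\varrho=\min_{\|e\|=1}\max_{x\in\mathcal X}\langle e,Tx\rangle.$$
Suppose $\varrho>\rho\|T\|_{\rm op}$. By separation, the convex set $T\mathcal X$ contains the centered ball of radius $\varrho$. So the row space $E$ of $T$ has dimension $k$. Every $z\in E$ with $\|z\|\le\rho$ then satisfies $Tz=Tx$ for some $x\in\mathcal X$, which means that $z$ is the projection of $x$ onto $E$. This contradicts the definition of $k(\rho)$.

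Thus $\varrho\le\rho\|T\|_{\rm op}$ always. Apply (F3) to $M\mathcal X$ and to the image of the unit ball under $M$:
$$w(M\mathcal X)-R\sqrt k\,\|M\|_{\rm op}\le\mathbb E\varrho\le\rho\big(\|M\|_F+\sqrt k\,\|M\|_{\rm op}\big).$$
The claim follows since $\rho\le R$. ∎

**Lemma E.3.** *If $\mathcal X=\{x:\|x\|_q\le R\}$ with $1\le q<2$, then $k(\rho)\le(R/\rho)^{2q/(2-q)}$.*

*Proof.* Suppose the projection of $\mathcal X$ onto a subspace $E$ of dimension $k\ge1$ contains a ball of radius $\rho$. By symmetry and convexity, it contains the centered one. Comparing support functions gives $\rho\|y\|\le R\|y\|_{q'}$ for $y\in E$, where $1/q+1/q'=1$.

Let $y$ be a vertex of $E\cap[-1,1]^d$. At least $k$ of its coordinates equal $\pm1$, so $\|y\|^2\ge k$. Also $\|y\|_{q'}\le\|y\|^{2/q'}$, since $\|y\|_\infty=1$. Therefore $k^{1/q-1/2}\le\|y\|^{1-2/q'}\le R/\rho$. ∎
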